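# Order-Optimal Caching and User Association in Heterogeneous Wireless Networks with Arbitrary Local Popularity and Slightly Larger Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a macro cell with cache-enabled pico base stations (BSs) and wireless backhaul, storing the most popular files minimizes the air time, provided that requests are served separately and popularity is the same everywhere. In this paper, we drop both restrictions and study the minimum air time over all placements, multicast codes and user associations. We assume disjoint pico cells with independent demands, links described by their rates, and backhaul links no slower than the macro links to users in the same cell. Popularities, loads, cache sizes and rates are otherwise arbitrary. First, we show that for every $\varepsilon\in(0,1]$, a scheme with uncoded placement and XOR delivery is within a factor $100/\varepsilon^2$ of the minimum when its caches are larger by a factor $1+\varepsilon$. The main step is a linear program that gives the optimal load of coded caching with arbitrary independent demands, in the same sense and with factor $36/\varepsilon^2$. Then, we obtain a constant factor without enlargement for Poisson traffic with commonly ranked Zipf-like popularities, when each cache holds at most a fixed fraction of the library. Finally, we show that for general independent demands, binary linear schemes cannot attain a constant factor without enlargement.

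## I. Introduction

A heterogeneous wireless network (Hetnet) gains capacity because its pico BSs transmit simultaneously. It loses part of this gain when the macro BS must spend air time feeding them. Caches reduce the loss. The basic questions are how little air time such a network needs, and how files should be stored and users associated to attain it.

In [1], Cui, Lai, Hanly and Whiting answer these questions for separate delivery of each request and a common file popularity, building on the capacity analysis in [2]. They show that each pico BS should store the most popular files and that association should follow a threshold. However, the backhaul is a broadcast medium, and one coded transmission can serve many caches [3], [4]. Thus, the optimum in [1] is not a limit on the network itself. Information-theoretic delivery times are studied in [5], for a network with one macro BS and one small BS.

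For a single broadcast link, coded caching is known to be within a constant factor of optimal in several structured cases. In [6] and [7], the authors treat Zipf and arbitrary popularity, respectively, with equal caches, one request per cache and the same popularity at every cache. In [8], the authors allow unequal caches under worst-case demands. In [9], the authors allow many requests per cache, with equal caches and the same popularity profile at each. Optimization frameworks such as [10] combine several kinds of heterogeneity but keep a common popularity. When popularity depends on the cache, optimality results are available for two users and two files [11] and for structured user profiles [12]–[14]. To our knowledge, no constant-factor result is known for arbitrary cache-dependent popularity, even if the caches may be enlarged by a constant factor.

In this paper, we consider the Hetnet of [1] with arbitrary codes and arbitrary demands that are independent across pico cells. We show that association and backhaul coding can be designed separately. Association follows a multicast version of the threshold rule, and the backhaul code is given by a linear program. With caches larger by a factor $1+\varepsilon$, the total time is within $100/\varepsilon^2$ of that of every scheme, including those with nonlinear coded placement. We then give a class of Zipf-like demands for which no enlargement is needed, and an example in which binary linear schemes do need it. Because of the enlargement, our general theorem does not subsume the exact-size results in [6]–[9].

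Our scheme uses the decentralized code of [4] within layers of the library, in the spirit of the file grouping in [9] and [15]. Our converse starts from the successive decoding argument used in [16] and [17]. The new step is to reveal each cache at an independent random moment, chosen from its own demands by the dual of the linear program.

## II. System Model

The network has one macro BS and $L$ pico BSs, indexed by $\mathcal L=\{1,\dots,L\}$. The pico coverage areas $\mathcal K_1,\dots,\mathcal K_L$ are disjoint, and $\mathcal K_0$ is the rest of the macro cell. The macro BS reaches location $\xi$ at rate $R_0(\xi)$ and pico BS $l$ at rate $B_l$. Pico BS $l$ reaches $\xi\in\mathcal K_l$ at rate $R_l(\xi)$. All rates are bounded and bounded away from zero. Following [1], we assume
$$R_0(\xi)\le B_l,\qquad \xi\in\mathcal K_l,\ l\in\mathcal L. \tag{1}$$

The macro BS holds $N$ independent, uniformly distributed files $F_1,\dots,F_N$ of equal length. Sizes and entropies are measured in files. Before requests arrive, pico BS $l$ stores an arbitrary function $Z_l$ of the files, of size at most $C_l$. Denote $\mathbf C=(C_l)_{l\in\mathcal L}$. Users have no caches.

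Requests are served in frames. The requests of a frame form a finite random collection of pairs $(\xi,n)$, independent of the file contents and announced to all nodes. Let $\mathcal D_l$ be the set of files requested in $\mathcal K_l$. We assume that
$$\mathcal D_1,\dots,\mathcal D_L\ \text{are independent.} \tag{2}$$
The law of the requests is known, and requests within a cell may be arbitrarily dependent. In particular, (2) holds for Poisson traffic with any location-dependent popularity. Files of unequal lengths are covered by cutting them into chunks that are requested together.

Each BS sends finitely many messages, each at a rate of its choice. With bandwidth $W$, a message of size $q$ and rate $r$ takes time $q/(Wr)$. It is received by the nodes whose link rate from that BS is at least $r$, and is useless to the others. Thus, physical-layer techniques such as superposition are outside the model. Since all times scale as $1/W$, we set $W=1$.

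Macro messages are arbitrary functions of the files. Messages of pico BS $l$ are arbitrary functions of $Z_l$ and the macro messages it receives. The functions, sizes and rates may be chosen at random on the basis of the requests, independently of the file contents. Each user must recover its file without error from the messages it receives.

Let $t_0$ and $t_l$ be the transmission times of the macro BS and pico BS $l$ in a frame. As in [1], macro time and pico time are disjoint, and the pico BSs share a common time allocation that must cover the average time of each.

## III. Problem Formulation

We seek the smallest total time that satisfies the demands.

**Problem 1 (Optimal Caching, Coding and Association).**
$$\tau^*(\mathbf C)=\inf\Big\{\mathbb E t_0+\max_{l\in\mathcal L}\mathbb E t_l\Big\},$$
where the infimum is over all schemes and file lengths.

The problem in [1] restricts Problem 1 to whole-file placement and separate delivery. We compare Problem 1 with two subproblems.

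The first is association when each pico BS already has the files requested in its cell. Suppose that the macro BS spends time $h$ multicasting file $n$ at rate $1/h$, where $h=0$ means no transmission. To serve the remaining requests for this file, pico BS $l$ needs time
$$g_{l,n}(h)=\max\Big\{\frac1{R_l(\xi)}:\ (\xi,n)\text{ is requested},\ \xi\in\mathcal K_l,\ \frac1{R_0(\xi)}>h\Big\}.$$
Let $\underline h_n$ be the maximum of $1/R_0(\xi)$ over requests for file $n$ in $\mathcal K_0$. Empty maxima are zero.

**Problem 2 (Association Subproblem).**
$$\tau_A=\inf\Big\{\mathbb E\sum_n h_n+\max_{l\in\mathcal L}\mathbb E\sum_n g_{l,n}(h_n)\Big\},$$
where the infimum is over randomized rules that choose $h_n\ge\underline h_n$ from the requests.

The second subproblem is coded caching on one broadcast link.

**Problem 3 (Backhaul Subproblem).** For $\mathcal G\subseteq\mathcal L$, let $Q^*_{\mathcal G}(\mathbf C)$ be the infimum, over all placements and codes, of the expected size of a message $X$ such that every $l\in\mathcal G$ recovers the files in $\mathcal D_l$ from $(X,Z_l)$.

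We approximate Problem 3 by dividing the library into layers. Let $J=\lceil\log_2N\rceil$, let $v_j=2^{-j}$ for $0\le j\le J$, and let $v_{J+1}=0$. Write $[a]^+=\max\{a,0\}$.

**Problem 4 (Optimal Layering).**
$$
\begin{aligned}
\Phi_{\mathcal G}(\mathbf C)=\min_{z,s,y\ge0}\quad&\sum_n\sum_{j=0}^{J+1}v_jz_{n,j}+\sum_{l\in\mathcal G}\sum_{j=1}^{J+1}\mathbb E\Big[\sum_{n\in\mathcal D_l}(z_{n,j}-s_{l,n,j})-v_jy_{l,j}\Big]^+\\
\text{s.t.}\quad&\sum_{j=0}^{J+1}z_{n,j}=1,\qquad s_{l,n,j}\le z_{n,j},\qquad \sum_{n,j}s_{l,n,j}+\sum_jy_{l,j}\le C_l .
\end{aligned}
$$

Here $z_{n,j}$ is the fraction of file $n$ placed in layer $j$. The *local storage* $s_{l,n,j}$ is the part of this fraction that pico BS $l$ keeps for its own users. The *coding storage* $y_{l,j}$ is spread evenly over all of layer $j$, whether or not its files are wanted in cell $l$. We call the first term of the objective the *layer cost* and the second the *overflow*.

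Problem 4 is convex and has $O(LN(J+1))$ variables. It becomes a finite linear program when the expectations are written out.

## IV. Optimality Properties

### A. Order-Optimal Solution

We first relate Problem 4 to Problem 3. Then, we treat Problem 2 and combine the results.

**Lemma 1.** Every feasible point of Problem 4 yields a scheme for Problem 3 with uncoded placement and XOR delivery whose expected load, in the limit of long files, is at most the objective value.

*Proof:* See Appendix A.

The next lemma is the converse. It holds for every ordering of the files.

**Lemma 2.** Let $\mathcal M_l\subseteq\mathcal D_l$ be random sets of *marked* requests, such that the pairs $(\mathcal D_l,\mathcal M_l)$, $l\in\mathcal G$, are independent of each other and of the files. Define
$$b_{l,n}=\Pr[n\in\mathcal M_l],\qquad b_n=\sum_{l\in\mathcal G}b_{l,n},\qquad \pi_{l,n}=\Pr[\mathcal M_l\cap\{1,\dots,n\}\ne\emptyset].$$
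Then
$$Q^*_{\mathcal G}(\mathbf C)\ge\sum_n(1-e^{-b_n})-\sum_{l\in\mathcal G}C_l\Big(\max_nb_{l,n}+\max_nb_n\pi_{l,n}\Big). \tag{3}$$

*Proof:* See Appendix B.

The two maxima in (3) price the two uses of a cache: holding its own requests, and cancelling transmissions meant for other caches. Choosing the marks from a dual solution of Problem 4 gives our main result on the backhaul.

**Theorem 1.** Under (2), for every $\mathcal G$, $\mathbf C$ and $\varepsilon\in(0,1]$,
$$\frac{\varepsilon^2}{36}\,\Phi_{\mathcal G}\big((1+\varepsilon)\mathbf C\big)\le Q^*_{\mathcal G}(\mathbf C)\le\Phi_{\mathcal G}(\mathbf C).$$

*Proof:* See Appendix C.

**Remark 1 (Worst-Case Demands).** Suppose that cache $l$ may request any set from a given family, in any combination with the other caches, and that the peak load is of interest. In Problem 4, replace the expected overflow of each cache by its maximum over the family. The scheme in Appendix A attains the resulting value for every demand. The original objective is convex in $(z,s,y)$ and linear in the marginal laws of the $\mathcal D_l$. By the minimax theorem, the new value therefore equals $\Phi_{\mathcal G}$ for some independent demands supported on the families. Since peak load is at least expected load, Theorem 1 holds for the peak load as well.

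Next, we consider association. Let $\Delta=\{\boldsymbol\rho\ge0:\sum_l\rho_l=1\}$.

**Lemma 3.** We have
$$\tau_A=\max_{\boldsymbol\rho\in\Delta}\ \mathbb E\sum_n\min_{h\ge\underline h_n}\Big\{h+\sum_l\rho_lg_{l,n}(h)\Big\}. \tag{4}$$
In addition, $\tau_A\le2\tau^*(\mathbf C)$ for every $\mathbf C$.

*Proof:* See Appendix D.

For a file requested only once, at $\xi\in\mathcal K_l$, the minimum in (4) selects the pico BS when $R_l(\xi)/R_0(\xi)>\rho_l$. This is the form of the threshold that [1] obtains for cached files.

The complete scheme is as follows. Sort the pico BSs by backhaul rate and partition them into consecutive groups. Serve each group by Lemma 1 at its lowest backhaul rate. Each pico BS now has every file requested in its cell, so the users can be served as in Problem 2. With the best partition $\mathcal P$, the total time is
$$\hat\tau(\mathbf C)=\tau_A+\min_{\mathcal P}\sum_{\mathcal G\in\mathcal P}\frac{\Phi_{\mathcal G}(\mathbf C)}{\min_{l\in\mathcal G}B_l}. \tag{5}$$

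**Theorem 2.** Under (1) and (2), for every $\mathbf C$ and $\varepsilon\in(0,1]$,
$$\frac{\varepsilon^2}{100}\,\hat\tau\big((1+\varepsilon)\mathbf C\big)\le\tau^*(\mathbf C)\le\hat\tau(\mathbf C).$$

*Proof:* See Appendix E.

### B. Impact of Bandwidth and Cache Size

Theorem 2 says that the scheme in (5), with bandwidth $100W/\varepsilon^2$ and caches $(1+\varepsilon)\mathbf C$, does at least as well as any scheme with resources $(W,\mathbf C)$. We now ask when the extra cache can be dropped.

**Theorem 3.** Assume (1). Suppose that the numbers of requests for file $n$ in cell $l$ are independent Poisson variables with means $\lambda_{l,n}$. Suppose also that, for an integer $\kappa\ge1$ and some $\delta\in(0,1/2]$,
$$\lambda_{l,1}\ge\dots\ge\lambda_{l,N},\qquad \lambda_{l,n}\le\kappa\,\lambda_{l,\min\{4n,N\}},\qquad C_l\le(1-\delta)N$$
for all $l$ and $n$. Then
$$\tau^*(\mathbf C)\le\hat\tau(\mathbf C)\le c\,\kappa\,\delta^{-5}\,\tau^*(\mathbf C),$$
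where $c$ is an absolute constant. The upper bound is met by a scheme in which pico BS $l$ stores the $\lfloor C_l/2\rfloor$ most popular files and otherwise uses only coding storage.

*Proof:* See Appendix F.

Theorem 3 covers Zipf popularities with cell-dependent loads and exponents in $[0,\gamma]$, with $\kappa=\lceil4^\gamma\rceil$. This includes the popularity and cache sizes simulated in [1]. We have not optimized $c$, and the value obtained is large.

For general demands, the enlargement cannot be removed by a better choice of XORs. Call a scheme *binary linear* if its caches and messages are linear functions of the file bits over $\mathbb F_2$. This allows coded placement.

**Theorem 4.** For every $m\ge8$, there is an instance of Problem 3 with $L=\binom m5$ caches and independent (non-Poisson) demands such that $Q^*_{\mathcal L}(\mathbf C)\le\binom m2$, whereas every binary linear scheme with caches $(1+\varepsilon)\mathbf C$, $0\le\varepsilon\le1/(4L^2)$, has expected load at least $L/(2m)$.

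*Proof:* See Appendix G.

Thus, binary linear schemes can lose a factor $\Omega(L^{2/5})$ at the given cache sizes. With enlargement $1+\varepsilon$, their worst-case loss in Problem 3 lies between $\Omega(\varepsilon^{-1/5})$ and $O(\varepsilon^{-2})$. We do not determine the exponent. We also leave open whether Theorem 3 extends to a common popularity with sharp drops.

## V. An Example

The following example shows how far separate delivery can be from the optimum. Let $L\ge2$, $\mathcal K_0=\emptyset$, $B_l=1$ and $C_l=N/2$. Each cell has a Poisson number of requests with mean $u\ge3\ln L$, for uniformly chosen files, where $N\ge8u$. Let the pico links be fast enough that $\tau_A\le1$.

Under the solution of [1], each request for an uncached file uses at least one unit of macro time. The total time is therefore at least $Lu/2$.

In Problem 4, put the whole library in the layer $j$ with $4u/N\le v_j<8u/N$, and set $y_{l,j}=N/2$. The layer cost is at most $8u$. Since $[a]^+\le2^a$, the overflow is at most $L(e/4)^u\le1$. Hence $\hat\tau(\mathbf C)\le8u+2$, an improvement by a factor of order $L$.

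## Appendix A: Proof of Lemma 1

We treat sizes as real numbers, since the effect of rounding vanishes for long files. Layer 0 is broadcast in full. Consider a layer $j\ge1$ of total size $N_j=\sum_nz_{n,j}>0$. Put $q_l=\min\{1,y_{l,j}/N_j\}$ and
$$P(\mathcal T)=\prod_{l\in\mathcal T}q_l\prod_{l\in\mathcal G\setminus\mathcal T}(1-q_l),\qquad\mathcal T\subseteq\mathcal G.$$
Split the segment of file $n$ in this layer into parts indexed by $\mathcal T$, of sizes $z_{n,j}P(\mathcal T)$. Cache $l$ stores all parts with $l\in\mathcal T$, which takes space $q_lN_j\le y_{l,j}$. It also stores a fraction $s_{l,n,j}/z_{n,j}$ of every part of each nonempty segment, which takes space at most $\sum_ns_{l,n,j}$.

Let $u_l=\sum_{n\in\mathcal D_l}(z_{n,j}-s_{l,n,j})$ and $\theta=v_jN_j$. For $\mathcal T\ni l$, cache $l$ lacks an amount $u_lP(\mathcal T\setminus\{l\})$ of requested data from the parts indexed by $\mathcal T\setminus\{l\}$. Truncate or zero-pad this data to size $\theta P(\mathcal T)$, and broadcast the XOR of these strings over $l\in\mathcal T$. Each $l\in\mathcal T$ stores all the strings but its own, so it can decode. Over all $\mathcal T$, the XORs have total size at most $\theta$.

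The data removed by truncation is sent uncoded. For cache $l$, its size is
$$\sum_{\mathcal T\ni l}\big[u_lP(\mathcal T\setminus\{l\})-\theta P(\mathcal T)\big]^+=\big[u_l(1-q_l)-\theta q_l\big]^+\le[u_l-v_jy_{l,j}]^+.$$
The inequality holds because either $q_l=1$ or $\theta q_l=v_jy_{l,j}$. Summing over layers and caches and taking expectations proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Write $F_{<n}=(F_1,\dots,F_{n-1})$. If each of the random variables $V_1,\dots,V_N$ is a function of the next, then for any $Y$,
$$\sum_nI(F_n;Y\mid F_{<n},V_n)\le H(Y). \tag{6}$$
Indeed, with $V_{N+1}=V_N$, the $n$th term is at most $H(Y\mid F_{<n},V_n)-H(Y\mid F_{<n+1},V_{n+1})$, and these differences telescope.

Fix a scheme. Information quantities are taken over the files only, with the requests, marks and delivery choices held fixed. For $\mathcal S\subseteq\mathcal G$, write $Z_{\mathcal S}=(Z_l)_{l\in\mathcal S}$ and
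$$i_n(\mathcal S)=I(F_n;Z_{\mathcal S}\mid F_{<n}),\qquad i_n(l\mid\mathcal S)=I(F_n;Z_l\mid F_{<n},Z_{\mathcal S}).$$
These are deterministic functions of their arguments, because placement precedes the requests. By (6), for any increasing sequence of sets $\mathcal T_n$,
$$\sum_ni_n(l\mid\mathcal T_n)\le C_l. \tag{7}$$

Let $\mathcal S_n=\{l:\mathcal M_l\cap\{1,\dots,n\}\ne\emptyset\}$, which increases with $n$. If file $n$ is marked by some cache, then $(X,Z_{\mathcal S_n})$ determines $F_n$. In that case
$$I(F_n;X\mid F_{<n},Z_{\mathcal S_n})=1-i_n(\mathcal S_n).$$
By (6), the size $|X|$ of the message satisfies
$$|X|\ge\sum_n\mathbf 1\{n\in\cup_l\mathcal M_l\}-\sum_n\sum_k\mathbf 1\{n\in\mathcal M_k\}\,i_n(\mathcal S_n). \tag{8}$$
The first sum has expectation $\sum_n\big(1-\prod_l(1-b_{l,n})\big)\ge\sum_n(1-e^{-b_n})$.

When $n\in\mathcal M_k$, the chain rule gives
$$i_n(\mathcal S_n)=i_n(\mathcal S_n\setminus\{k\})+i_n(k\mid\mathcal S_n\setminus\{k\}).$$
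The set $\mathcal S_n\setminus\{k\}$ is independent of $\mathcal M_k$, and $i_n(\cdot)$ is nondecreasing. Thus, the expectation of the second sum in (8) is at most
$$\sum_nb_n\,\mathbb E\,i_n(\mathcal S_n)+\sum_k\sum_nb_{k,n}\,\mathbb E\,i_n(k\mid\mathcal S_n\setminus\{k\}). \tag{9}$$
By (7), the second term of (9) is at most $\sum_kC_k\max_nb_{k,n}$.

For the first term, let $\mathcal S_n^{<l}=\{k\in\mathcal S_n:k<l\}$. The chain rule gives
$$i_n(\mathcal S_n)=\sum_l\mathbf 1\{l\in\mathcal S_n\}\,i_n(l\mid\mathcal S_n^{<l}).$$
The event $\{l\in\mathcal S_n\}$ has probability $\pi_{l,n}$ and is independent of $\mathcal S_n^{<l}$. Hence, by (7) again, the first term of (9) equals
$$\sum_l\sum_nb_n\pi_{l,n}\,\mathbb E\,i_n(l\mid\mathcal S_n^{<l})\le\sum_lC_l\max_nb_n\pi_{l,n}.$$
Taking expectations in (8) now proves (3). ∎

## Appendix C: Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound, we first dualize Problem 4 at cache sizes $(1+\varepsilon)\mathbf C$.

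Write each positive part as $[a]^+=\max_{0\le\varphi\le1}\varphi a$. This introduces multipliers $\varphi_{l,j}(\mathcal D)\in[0,1]$, one for each possible demand set $\mathcal D$. Let $\mu_l\ge0$ be the multiplier of the cache constraint, and put
$$\beta_{l,n,j}=\mathbb E\big[\varphi_{l,j}(\mathcal D_l)\mathbf 1\{n\in\mathcal D_l\}\big].$$
For $j\ge1$, the coefficients of $z_{n,j}$, $s_{l,n,j}$ and $y_{l,j}$ in the Lagrangian are, respectively,
$$v_j+\sum_l\beta_{l,n,j},\qquad \mu_l-\beta_{l,n,j},\qquad \mu_l-v_j\mathbb E\varphi_{l,j}(\mathcal D_l).$$
Minimize over $y$, then $s$, then $z$. By linear programming duality, there are multipliers such that
$$v_j\,\mathbb E\varphi_{l,j}(\mathcal D_l)\le\mu_l,\qquad \Phi_{\mathcal G}((1+\varepsilon)\mathbf C)=\sum_n\alpha_n-(1+\varepsilon)\sum_l\mu_lC_l, \tag{10}$$
where
$$\alpha_n=\min\Big\{1,\ \min_{1\le j\le J+1}\Big(v_j+\sum_l\min\{\mu_l,\beta_{l,n,j}\}\Big)\Big\}.$$

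Next, we construct the marks. Let $\eta=\varepsilon/4$ and $t=\varepsilon^2/26$. Relabel the files so that $\alpha_1\ge\dots\ge\alpha_N$. Files with $\alpha_n=0$ are never marked. For any other file, let $j(n)$ be the least $j\ge1$ with $v_j\le\eta\alpha_n$. It exists because $v_{J+1}=0$. It is nondecreasing in $n$, and
$$2^{1-j(n)}=v_{j(n)-1}>\eta\alpha_n. \tag{11}$$
By the definition of $\alpha_n$, we have $\sum_l\min\{\mu_l,\beta_{l,n,j(n)}\}\ge(1-\eta)\alpha_n$. So we can choose numbers
$$0\le a_{l,n}\le\min\{\mu_l,\beta_{l,n,j(n)}\},\qquad\sum_la_{l,n}=(1-\eta)\alpha_n.$$

Each cache $l$ now acts as follows, using independent coins.

1. It becomes active with probability $t$.
2. For each $j$, it raises flag $j$ with probability $\varphi_{l,j}(\mathcal D_l)$.
3. If it is active, $n\in\mathcal D_l$ and flag $j(n)$ is raised, it marks $n$ with probability $a_{l,n}/\beta_{l,n,j(n)}$, where $0/0=0$.

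By (2), the pairs $(\mathcal D_l,\mathcal M_l)$ are independent. Moreover,
$$b_{l,n}=ta_{l,n}\le t\mu_l,\qquad b_n=t(1-\eta)\alpha_n\le t.$$

For each $j$, the probability that cache $l$ marks some file $m$ with $j(m)=j$ is at most $t\mu_l2^j$. For $j\le J$ this follows from (10), since the cache must be active with flag $j$ raised. For $j=J+1$ it follows from $\sum_mb_{l,m}\le tN\mu_l$. Summing over $j\le j(n)$ and using (11), we obtain
$$\pi_{l,n}\le t\mu_l2^{j(n)+1}\le\frac{4t\mu_l}{\eta\alpha_n},\qquad\text{so}\qquad b_n\pi_{l,n}\le\frac{4t^2(1-\eta)\mu_l}{\eta}.$$
The last bound also holds when $\alpha_n=0$, since then $b_n=0$.

Finally, $1-e^{-b_n}\ge(1-t/2)b_n$. Lemma 2 therefore gives
$$Q^*_{\mathcal G}(\mathbf C)\ge t(1-\eta)\Big[\Big(1-\frac t2\Big)\sum_n\alpha_n-\Big(\frac1{1-\eta}+\frac{4t}\eta\Big)\sum_l\mu_lC_l\Big].$$
For $\varepsilon\le1$,
$$\frac1{1-\eta}+\frac{4t}\eta\le1+\frac\varepsilon3+\frac{16\varepsilon}{26}\le1+\frac{25\varepsilon}{26}\le\Big(1-\frac t2\Big)(1+\varepsilon).$$
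By (10), $Q^*_{\mathcal G}(\mathbf C)\ge t(1-\eta)(1-t/2)\,\Phi_{\mathcal G}((1+\varepsilon)\mathbf C)$. The coefficient is at least $\frac{\varepsilon^2}{26}\cdot\frac34\cdot\frac{51}{52}\ge\frac{\varepsilon^2}{36}$. ∎

## Appendix D: Proof of Lemma 3

The vectors of expected macro and pico times attained by randomized rules in Problem 2 form a convex set. The maximum over $l$ is the maximum of a linear function over the compact convex set $\Delta$. By the minimax theorem, we may exchange it with the infimum. For fixed $\boldsymbol\rho$, the infimum separates over request patterns and files, which gives (4).

Now fix $\boldsymbol\rho\in\Delta$, a scheme for Problem 1, and a realization of the requests and delivery choices. Let $h_n$ be the least $h\ge\underline h_n$ with $\sum_l\rho_lg_{l,n}(h)\le h$. It exists because each $g_{l,n}$ is nonincreasing, right-continuous and eventually zero. The $n$th minimum in (4) is at most $2h_n$. It therefore suffices to show that
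$$t_0+\sum_l\rho_lt_l\ge\sum_nh_n. \tag{12}$$

Relabel the files so that $h_1\ge\dots\ge h_N$. Let $X(h)$ collect the macro messages whose rate $r$ satisfies $1/r\ge h$. Define $Y_l(h)$ in the same way for pico BS $l$. Then
$$t_0=\int_0^\infty|X(h)|\,dh,\qquad t_l=\int_0^\infty|Y_l(h)|\,dh.$$

Let $m_n=I(F_n;X(h_n)\mid F_{<n})\in[0,1]$. If $h_n\ge h$, then $X(h_n)$ is part of $X(h)$. Hence (6) gives $\sum_{n:h_n\ge h}m_n\le|X(h)|$. Integrating over $h$,
$$t_0\ge\sum_nh_nm_n. \tag{13}$$

Let $\gamma_{l,n}$ be the maximum of $1/R_l(\xi)$ over requests $(\xi,n)$ in $\mathcal K_l$ with $1/R_0(\xi)\ge h_n$. If $\gamma_{l,n}\ge h>0$, the user attaining this maximum decodes $F_n$ from $X(h_n)$ and $Y_l(h)$. Thus
$$1-m_n=I(F_n;Y_l(h)\mid F_{<n},X(h_n)).$$
Since $X(h_n)$ grows with $n$, (6) gives $\sum_{n:\gamma_{l,n}\ge h}(1-m_n)\le|Y_l(h)|$. Integrating again,
$$t_l\ge\sum_n\gamma_{l,n}(1-m_n). \tag{14}$$

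By (13) and (14), it remains to check for each $n$ that
$$h_nm_n+(1-m_n)\sum_l\rho_l\gamma_{l,n}\ge h_n.$$
This is trivial if $h_n=0$. If $h_n=\underline h_n>0$, a user in $\mathcal K_0$ decodes $F_n$ from $X(h_n)$, so $m_n=1$. If $h_n>\underline h_n$, then $\sum_l\rho_lg_{l,n}(h)>h$ for all $h\in[\underline h_n,h_n)$. Letting $h$ increase to $h_n$ gives $\sum_l\rho_l\gamma_{l,n}\ge h_n$. This proves (12). ∎

## Appendix E: Proof of Theorem 2

The upper bound follows from the construction preceding (5). For the lower bound, fix any scheme with caches $\mathbf C$. Let $Q(r)$ be the expected total size of its macro messages with rate below $r$. Then
$$\int_0^\infty Q(r)r^{-2}\,dr=\mathbb Et_0.$$

By (1), pico BS $l$ receives every macro message that any of its users receives. It also knows its own messages. Hence it can decode every file in $\mathcal D_l$ from $Z_l$ and the macro messages of rate at most $B_l$.

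For $u\in[0,1)$ and $k\in\mathbb Z$, let $\mathcal G_k=\{l:e^{k+u}\le B_l<e^{k+u+1}\}$. By the preceding observation, $Q^*_{\mathcal G_k}(\mathbf C)\le Q(e^{k+u+1})$. The nonempty groups form an admissible partition in (5), so Theorem 1 gives
$$\hat\tau((1+\varepsilon)\mathbf C)\le\tau_A+\frac{36}{\varepsilon^2}\sum_ke^{-k-u}Q(e^{k+u+1}).$$
The average of the last sum over $u\in[0,1)$ is $\int_{-\infty}^\infty e^{-a}Q(e^{a+1})\,da=e\,\mathbb Et_0$. Taking the infimum over schemes and using Lemma 3,
$$\hat\tau((1+\varepsilon)\mathbf C)\le\Big(2+\frac{36e}{\varepsilon^2}\Big)\tau^*(\mathbf C)\le\frac{100}{\varepsilon^2}\,\tau^*(\mathbf C).\qquad∎$$

## Appendix F: Proof of Theorem 3

Let $\mathbf C'=(1+\delta/2)\mathbf C$. By (5) and Theorem 2 with $\varepsilon=\delta/2$, it suffices to find, for each $\mathcal G$, a feasible point of the stated form for $\mathbf C$ with objective value at most $960\kappa\delta^{-3}\Phi_{\mathcal G}(\mathbf C')$. Let $(z,s,y)$ be optimal for $\mathbf C'$, with layer cost $V$ and overflow $U$.

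First, we assign each file to one layer. Write $n'=\min\{4n,N\}$, and define
$$\omega(a)=\min\Big\{v\ge0:\sum_{j:v_j>v}\sum_nz_{n,j}\le a\Big\},\qquad\omega_n=\omega(\delta n'/8).$$
The function $\omega$ is nonincreasing, takes its values among the $v_j$, and has integral $V$ over $(0,\infty)$. Since $n'\ge n$, we have $\sum_n\omega_n\le8V/\delta$.

Let $\mathcal N_i=\{n:\omega_n=v_i\}$, let $\Gamma=12/\delta^2$, and let $r$ be the least integer with $2^r\ge5\Gamma\kappa$. Put $\mathcal N_i$ in layer $\max\{i-r,0\}$ for $i\le J$, and put $\mathcal N_{J+1}$ in layer $J+1$. The new layer cost is at most
$$2^r\sum_n\omega_n\le80\Gamma\kappa V/\delta. \tag{15}$$

Next, we fill the caches. Cache $l$ stores the files $n\le C_l/2$ locally. Let $\sigma_{l,i}=\sum_{j\ge i}v_jy_{l,j}$. For $r<i\le J$, give layer $i-r$ the coding storage $\Gamma\kappa\sigma_{l,i}/v_{i-r}$. The total coding storage is at most
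$$\frac{\Gamma\kappa}{2^r}\sum_{j\le J}y_{l,j}\sum_{i\le j}\frac{v_j}{v_i}\le\frac25C_l'\le\frac{C_l}2,$$
so the point is feasible. Let $A_{l,i}$ count the files $n>C_l/2$ in $\mathcal D_l\cap\mathcal N_i$. Since $\sigma_{l,J+1}=0$, the new overflow is at most
$$\sum_l\sum_{i\ge1}\mathbb E[A_{l,i}-\Gamma\kappa\sigma_{l,i}]^+. \tag{16}$$

To bound (16), fix $l$ and put $c_{m,j}=z_{m,j}-s_{l,m,j}$. Define an $N\times N$ matrix by $P_{n,m}=\delta/(3n')$ if $\delta n'/8<m\le n'$, and $P_{n,m}=0$ otherwise. Its row sums are at most 1. In column $m$, the rows with $n'=N$ contribute at most $\delta/3$. At most $2m/\delta$ other rows contribute, each at most $\delta/(3m)$. Thus the column sums are also at most 1.

Let $n>C_l/2$ belong to $\mathcal N_i$, where $i\ge1$. Then $C_l'\le(1-\delta/2)n'$, both when $n'=4n$ and when $n'=N$. The files $m$ with $P_{n,m}>0$ have total size at least $(1-\delta/8)n'$. At most $\delta n'/8$ of this lies in layers $j<i$, and at most $C_l'$ is stored locally. At least $\delta n'/4$ remains, so
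$$\sum_mP_{n,m}\sum_{j\ge i}c_{m,j}\ge\frac1\Gamma.$$

Define $Y_{i,j}=\sum_{n\in\mathcal D_l\cap\mathcal N_i}\sum_mP_{n,m}c_{m,j}$ and $Y_j=\sum_{n\in\mathcal D_l}\sum_mP_{n,m}c_{m,j}$. We have shown that $A_{l,i}\le\Gamma\sum_{j\ge i}Y_{i,j}$. Therefore
$$\sum_{i\ge1}[A_{l,i}-\Gamma\kappa\sigma_{l,i}]^+\le\Gamma\sum_{j\ge i\ge1}[Y_{i,j}-\kappa v_jy_{l,j}]^+\le\Gamma\sum_{j\ge1}[Y_j-\kappa v_jy_{l,j}]^+. \tag{17}$$
The last step uses the superadditivity of $a\mapsto[a-b]^+$ on $a\ge0$, for $b\ge0$.

By the substochastic form of Birkhoff's theorem, $P$ is a convex combination of partial permutation matrices. Each of them matches $n$ only to an index $m\le n'$, for which $\lambda_{l,n}\le\kappa\lambda_{l,m}$. The image of $\mathcal D_l$ under such a matching contains each $m$ independently, with probability at most $1-e^{-\kappa\lambda_{l,m}}$. It can therefore be coupled to lie in the union of $\kappa$ independent copies of $\mathcal D_l$. Convexity and subadditivity of $[\cdot]^+$ give
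$$\mathbb E[Y_j-\kappa v_jy_{l,j}]^+\le\kappa\,\mathbb E\Big[\sum_{m\in\mathcal D_l}c_{m,j}-v_jy_{l,j}\Big]^+.$$
By (17), the overflow (16) is at most $\Gamma\kappa U$. Together with (15), the new objective value is at most $960\kappa\delta^{-3}(V+U)$. ∎

## Appendix G: Proof of Theorem 4

The comparison of set intersections in two characteristics follows Alon [18] and Lubetzky and Stav [19]. The additional step here is to show that a free choice of linear placement does not help.

Index the caches by the 5-element subsets $A$ of $\{1,\dots,m\}$, and write $A\sim B$ if $|A\cap B|=2$. The library has one group of $d=4L^2$ files for each subset. Cache $A$ requests every file in the groups $B\sim A$. It also requests one uniformly random file $G_A$ of its own group, independently of the other caches. Let $C_A=d\,|\{B:B\sim A\}|$.

For the upper bound, cache $A$ stores the groups $B\sim A$. Represent the files as vectors over $\mathbb F_3$, which has vanishing overhead for long files. For each pair in $\{1,\dots,m\}$, broadcast the sum of the $G_B$ over all $B$ containing that pair. Cache $A$ adds the ten sums indexed by pairs within $A$ and obtains
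$$\sum_B\binom{|A\cap B|}2G_B=G_A+\sum_{B\sim A}G_B\pmod3.$$
It can therefore recover $G_A$, and the load is $\binom m2$.

Now consider a binary linear scheme. We may assume that its expected load is at most $L$. Identify caches and messages with spaces of linear forms in the file bits, and measure dimensions in files. A file is decodable exactly when its forms lie in the sum of the cache and message spaces. Let $\mathcal V_B$ be the space of forms on group $B$, and let $\mathcal H_A=\bigoplus_{B\sim A}\mathcal V_B$.

For some demand, the message has dimension at most $L$. Since $\mathcal H_A\subseteq Z_A+X$,
$$\dim(Z_A+\mathcal H_A)\le(1+\varepsilon)C_A+L\le\dim\mathcal H_A+2L.$$
Hence $Z_A\subseteq\mathcal H_A+\mathcal E_A$ for a fixed space $\mathcal E_A$ of dimension at most $2L$.

Take the quotient of each $\mathcal V_B$ by the sum of the projections onto $\mathcal V_B$ of all the $\mathcal E_A$. Each quotient has dimension at least $d-2L^2=d/2$, and every $\mathcal E_A$ maps to zero. Let $\mathcal U_B$ be the image of the forms of $G_B$. The images of the $d$ files span the quotient, so $\mathbb E\dim\mathcal U_B\ge1/2$.

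Fix a demand, and project each quotient onto $\mathcal U_B$. By decodability, every vector of $\mathcal U_A$ differs from a vector in the image of $X$ by an element of $\bigoplus_{B\sim A}\mathcal U_B$. Apply this to a basis of each $\mathcal U_A$. We obtain a square block matrix $M$ whose rows lie in the image of $X$. Its diagonal blocks are identities, and its other blocks vanish unless $A\sim B$.

Let $\Pi_i$ be the coordinate projection onto the blocks whose index contains $i$. The $(A,B)$ block of $\sum_{i=1}^m\Pi_iM\Pi_i$ is $|A\cap B|\,M_{A,B}$. Over $\mathbb F_2$, this sum is the identity matrix. Comparing ranks gives $\sum_A\dim\mathcal U_A\le m\dim X$. Taking expectations, the load is at least $L/(2m)$. ∎
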